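# High-Order Spectral Nulls Without Spectral Lines: Transition-Based Signaling Needs Only Polynomial Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained code for storage or transmission is often required to have a spectral null, and discrete spectral lines are usually unwanted. We study both requirements for binary block codes with independent, equiprobable codewords. With level-based (NRZ) signaling, an argument of Boyd shows that a null of order $k$ at DC without lines needs length $\exp(\Omega(\sqrt{k\log k}))$, whatever the rate. We prove that polynomial length suffices with transition-based (NRZI) signaling, at rates approaching capacity. Fix a run-length constraint that allows at least two run lengths. Let the length $m$ be at least a suitable constant times $k^6\log^4(2k)$, and a multiple of a specified power of two of size $O(k^2\log 2k)$. Then the least redundancy, relative to capacity, of such an NRZI code is $\frac{k^2}{2}\log_2m+O(k^2\log 2k)$. Allowing lines or changing to NRZ improves at most the error term. We also give the corresponding formula for nulls at arbitrary rational frequencies. The proof is nonconstructive. It places the shortest NRZI length between $\Omega(k^2)$ and $O(k^6\log^42k)$, and does not determine the exponent.

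**Index Terms:** Power spectra, constrained codes, spectral nulls, spectral lines, finite-length, NRZI signaling.

## I. Introduction

Coding for constrained channels goes back to Shannon [1], and run-length-limited (RLL) codes have long been part of magnetic and optical recording [2]. Two rules are commonly used to turn coded bits into a signal. Under non-return-to-zero (NRZ) signaling, each bit selects a level. Under non-return-to-zero inverted (NRZI) signaling, each bit decides whether the level changes.

Gallopoulos, Heegard, and Siegel computed spectra of RLL sequences with NRZI signaling [3]. Centers, Tan, Hareedy, and Calderbank [4] adapted the method to NRZ signaling and to finite-length lexicographically-ordered constrained (LOCO) codes [5]. They point out that, for infinite sequences, differencing converts one signaling rule into the other. They also show that a finite-length code has a continuous spectrum and possibly discrete lines, and that symmetry removes the lines of LOCO codes. Differencing does not preserve the independence of codewords. It is therefore natural to ask whether the two rules offer the same spectra at comparable lengths.

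We examine this question for high-order spectral nulls, which suppress low frequencies [6], [7] and increase distance on partial-response channels [8]. Finite-state diagrams with nulls are characterized in [7]–[9], and sigma-delta modulation gives infinite binary sequences with nulls of any order [10].

For block codes, the usual approach takes $\pm1$ words of length $m$ whose first $k$ moments vanish. Roth, Siegel, and Vardy bounded the redundancy between $(k-1)\log_2(m/k)$ and $O(2^k\log m)$ for infinitely many $m$ [11]. Freiman and Litsyn obtained $\frac{k^2}{2}\log_2m+O_k(1)$ for fixed $k$ and large admissible $m$ [12]. The published constructions have length exponential in $k$; see [13]. Boyd proved that the length must be at least $\exp((1+o(1))\sqrt k)$ [14], so this approach cannot give polynomial length.

In this paper, we show that the single polarity bit remembered by NRZI signaling removes this obstruction. For every RLL constraint allowing at least two run lengths, there are NRZI codes of length $O(k^6\log^42k)$ with a null of order $k$ and no lines. Their rates tend to capacity as $k$ grows. For all lengths beyond this threshold that satisfy a divisibility condition, we find the optimal redundancy to within $O(k^2\log 2k)$ bits. Thus the leading term of Freiman and Litsyn holds for constrained NRZI codes up to order $m^{1/6-o(1)}$, although NRZ codes without lines cease to exist before order $\log^2m$.

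We count codewords by a Fourier integral and show that every non-negligible part of it has positive real part. Two facts make this possible. The first is an identity modulo $2$ that uses the polarity bit. The second is an entropy bound showing that a recurrent sequence which is close to the integers on average is close to them everywhere. Combining Fourier inversion with such a local correction step is an idea of Kuperberg, Lovett, and Peled [15]. Their theorem assumes a transitive symmetry group, which is absent here.

Section II gives the spectra under both rules. Section III describes the obstruction for NRZ signaling. Section IV proves the counting theorem, and Section V applies it to NRZI codes. Section VI concludes, and the appendix contains the transfer-matrix estimates.

## II. The PSD of a Block Code With NRZ or NRZI Signaling

**Definition 1.** A *block code* of length $m$ is a nonempty set $\mathcal C\subseteq\{0,1\}^m$. Its stream consists of independent uniform codewords.

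- Under NRZ signaling, the codeword $\mathbf c$ is written as $u_{\mathbf c}(D)=\sum_{j<m}(2c_j-1)D^j$. A fixed number of no-write symbols (level $0$) may follow each codeword, as in LOCO bridging. The resulting period is $N\ge m$.
- Under NRZI signaling, let $u_{\mathbf c}(D)=\sum_{j<m}(-1)^{c_0+\dots+c_j}D^j$ and $s_{\mathbf c}=(-1)^{c_0+\dots+c_{m-1}}$. The $t$th codeword is written as $\sigma_tu_{\mathbf c_t}$, where $\sigma_{t+1}=s_{\mathbf c_t}\sigma_t$. The polarity $\sigma_t$ is stationary and uniform on $\{\pm1\}$. Here $N=m$.

We use the phase-averaged spectrum of the level sequence, with $D=e^{i2\pi f}$. Its continuous component is the power spectral density (PSD) $S^{\mathrm c}(D)$. Rectangular pulses affect neither the nulls in $|f|\le\frac12$ nor the presence of lines.

**Definition 2.** Let $Q$ be a product of cyclotomic polynomials, with repetitions allowed, of degree $k\ge1$. A code *has the null $Q$* if $S^{\mathrm c}(D)/|Q(D)|^2$ is bounded on the unit circle. The case $Q=(D-1)^k$ is a *null of order $k$ at DC*. A code is *line-free* if its spectrum has no discrete component.

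Write $\bar u=\mathbb E[u_{\mathbf c}]$ and $\mu=\mathbb E[s_{\mathbf c}]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a polynomial are those of its coefficient vector. The next statement is a form of the classical formulas for block-coded signals [16]. Condition (2) is the two-state case of the null conditions in [7]–[9].

**Theorem 1.**

1. *Under NRZ signaling, $S^{\mathrm c}=\mathbb E|u_{\mathbf c}-\bar u|^2/N$ and the total discrete power is $\|\bar u\|_2^2/N$. The same holds under NRZI signaling if $s_{\mathbf c}$ is constant, and such an NRZI code is never line-free.*
2. *Under NRZI signaling, if $s_{\mathbf c}$ takes both values, the code is line-free and*
$$S^{\mathrm c}=\frac1m\mathbb E|V_{\mathbf c}|^2,\qquad V_{\mathbf c}=u_{\mathbf c}-(1-s_{\mathbf c}D^m)R,\qquad R=\frac{\bar u}{1-\mu D^m}.\tag{1}$$
*This code has the null $Q$ if some polynomial $\rho$ satisfies*
$$u_{\mathbf c}\equiv(1-s_{\mathbf c}D^m)\rho\pmod Q\quad\text{for all }\mathbf c\in\mathcal C.\tag{2}$$
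3. *If a code has the null $Q$, then $Q$ divides $u_{\mathbf c}-u_{\mathbf c'}$ for all pairs of codewords under NRZ signaling, and for all pairs with $s_{\mathbf c}=s_{\mathbf c'}$ under NRZI signaling.*

*Proof.* Suppose the series $Z_t(D)$ have summable coefficients, mean zero, and the same second moments, and are mutually uncorrelated. Then $\sum_tD^{Nt}Z_t$ has phase-averaged PSD $\mathbb E|Z_0|^2/N$ and no lines.

In Part 1, split each $u_{\mathbf c}$ into $u_{\mathbf c}-\bar u$ and $\bar u$. The first terms form a signal of the type just described. The second terms form a periodic signal, uncorrelated with the first, of power $\|\bar u\|_2^2/N$. In the NRZI case the last coefficient of $\bar u$ is $\pm1$, so this power is positive.

In Part 2, $|\mu|<1$, so $R$ has summable coefficients. Telescoping gives
$$\sum_t\sigma_tD^{mt}u_{\mathbf c_t}=\sum_t\sigma_tD^{mt}V_{\mathbf c_t}.$$
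Since $\mathbb E[V_{\mathbf c}]=0$, the terms on the right are martingale differences, and (1) follows. Averaging (2) shows that $R-\rho$ vanishes at the roots of $Q$, counted with multiplicity. Hence so does every $V_{\mathbf c}$.

For Part 3, the null forces every $u_{\mathbf c}-\bar u$, or every $V_{\mathbf c}$, to vanish at the roots of $Q$ with multiplicity. Subtracting two of these gives the claim. ∎

**Example 1.** The biphase-mark code $\{11,10\}$ has NRZI words $-1+D$ and $-1-D$. They satisfy (2) with $Q=D-1$ and $\rho=-1$, and (1) gives $S^{\mathrm c}=|1-D|^2/2$. The second word is not balanced. Its imbalance is carried to the next block by the polarity.

## III. High-Order Nulls With NRZ Signaling

The following is Boyd's argument [14], phrased in terms of discrete power. We include it for comparison with Section V.

**Theorem 2.** *Let $p$ be an odd prime with $p\nmid m$ and $p^k>m^{p-1}$. Every NRZ code of length $m$ with a null of order $k$ at DC has discrete power at least $1/(mN)$. Hence line-free NRZ codes with such a null satisfy, as $k\to\infty$,*
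$$k\le(1+o(1))\frac{\ln^2m}{\ln\ln m},\qquad m\ge\exp\Big((1-o(1))\sqrt{\tfrac12k\ln k}\Big).\tag{3}$$

*Proof.* Let $\zeta$ be a primitive $p$th root of unity, and let $G=(u_{\mathbf c}-u_{\mathbf c'})/2$. By Theorem 1, $(D-1)^k$ divides $G$. The field norm of $G(\zeta)$ is therefore a multiple of $p^k$. Its modulus is at most $m^{p-1}$, so $G(\zeta)=0$. Thus $\bar u(\zeta)=u_{\mathbf c}(\zeta)$ for every codeword.

Modulo $2$, $u_{\mathbf c}(\zeta)$ equals the unit $(\zeta^m-1)/(\zeta-1)$ of $\mathbb Z[\zeta]$. It is thus a nonzero algebraic integer, and it has modulus at least $1$ for some choice of $\zeta$. By Cauchy–Schwarz, $\|\bar u\|_2^2\ge1/m$.

By the prime number theorem, the least odd prime not dividing $m$ is at most $(1+o(1))\ln m$. A line-free code has $k\le(p-1)\ln m/\ln p$ for this prime, which gives (3). ∎

## IV. Counting Constrained Words With a Given Residue

**Definition 3.** Fix $0\le x<\bar x\le\infty$. A level sequence is *$(x,\bar x)$-constrained* if each run of equal levels has length between $x+1$ and $\bar x+1$.

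These are the NRZI signals of RLL sequences with parameters $(x,\bar x)$. The case $\bar x=\infty$ is the constraint $\mathcal S_x$ of [4], and $(0,\infty)$ imposes no constraint.

We use the following finite-state transition diagram (FSTD). A state $(a,j)$ records the current level $a$ and the number $j$ of symbols since the last transition. There is an edge to $(-a,0)$ if $j\ge x$, and an edge to $(a,j+1)$ if $j<\bar x$. When $\bar x=\infty$, the counter is capped at $x$. Each edge writes the level of the state it enters.

This FSTD is irreducible and has cycles of lengths $2x+2$ and $2x+3$, so it is primitive. It is invariant under the sign change $v=(a,j)\mapsto-v=(-a,j)$. Let $\lambda$ be its Perron eigenvalue, so that the capacity is $\log_2\lambda$. From now on, $c$, $C$, and all implied constants are positive and depend only on $(x,\bar x)$.

Fix $Q$ of degree $k$ as in Definition 2. Let $\mathbf r_j\in\mathbb Z^k$ be the column vector of coefficients of $D^j\bmod Q$, and define
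$$\mathbf\Gamma=\sum_{j=0}^{m-1}\mathbf r_j\mathbf r_j^{\mathsf T}.$$
An $l$th divided difference of $D^j$ at points of the unit circle has modulus at most $\binom jl$. Newton interpolation at the roots of $Q$ therefore gives
$$\|\mathbf r_j\|_1\le\sum_{l<k}\binom jl2^l\le(2n)^k\qquad(j<n).\tag{4}$$
Consequently, the polynomials of degree less than $n$ with coefficients in $\{0,\pm1\}$ have at most
$$\big(2n(2n)^k+1\big)^k\le(2n)^{k(k+2)}\tag{5}$$
distinct residues modulo $Q$. Let $q=q_k$ be the least power of two with $2^{q-1}>(2q)^{k(k+2)}$. Then $q=O(k^2\log 2k)$.

### A. Choosing the Polynomial $\rho$

Every level word of length $m$ equals $J_m=1+D+\dots+D^{m-1}$ modulo $2$. We choose $\rho$ so that (2) is compatible with this fact. A *truncation* of a polynomial is the sum of its terms below some degree.

**Lemma 1.** *There are polynomials $F\ne0$ and $\rho$, of degree less than $q$ and with coefficients in $\{0,\pm1\}$, such that:*

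1. *$Q$ divides $F$.*
2. *Every truncation of $F$ or $\rho$ has modulus at most $\Lambda=\sqrt{32q\ln(8q)}$ on the unit circle.*
3. *For every multiple $m$ of $q$, some $H\in\mathbb Z[D]$ of degree less than $m$ satisfies*
$$J_m\equiv(1+D^m)\rho+HF\pmod2.\tag{6}$$

*Proof.* Put independent uniform signs on any subset of $1,D,\dots,D^{q-1}$. With probability at least $\frac12$, all truncations are bounded by $\Lambda$; this is the Salem–Zygmund estimate [17]. Indeed, by Hoeffding's inequality, a given truncation exceeds $\Lambda/2$ at a given point with probability at most $4e^{-\Lambda^2/(16q)}=1/(16q^2)$. Take a union bound over $q$ truncations and $8q$ equally spaced points. By Bernstein's inequality, the maximum on the circle is at most twice the maximum at these points.

Thus at least $2^{q-1}$ sign words of length $q$ obey the bound. By (5), two of them are congruent modulo $Q$. Half their difference is $F$. This pigeonhole step is classical; see [18].

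Over $\mathbb F_2$, write $F=(1+D)^aF_1$ with $F_1(1)=1$, and set $\rho_0=(1+F_1)/(1+D)$. Then
$$J_m+(1+D^m)\rho_0=J_m\big(1+(1+D)\rho_0\big)=J_mF_1.$$
Since $q$ is a power of two dividing $m$, the polynomial $(1+D)^{q-1}$ divides $J_m$ over $\mathbb F_2$. Also $a\le q-1$. Hence $J_mF_1=HF$ with $H=J_m/(1+D)^a$. Lift $H$ to $\mathbb Z[D]$, and obtain $\rho$ by signing the terms of $\rho_0$ as in the first paragraph. ∎

This is the step that separates the two signaling rules. A line-free NRZ code would need $\rho=0$ in place of the polynomial just constructed.

### B. A Pointwise Bound for Recurrent Sequences

For a sequence $\theta$ and a polynomial $G=\sum_jG_jD^j$, write $\langle\theta,G\rangle=\sum_j\theta_jG_j$. Call a real sequence *$Q$-recurrent* if $\langle\theta,D^jQ\rangle=0$ for all $j$. Let $\|y\|_{\mathbb T}$ denote the distance from $y$ to the nearest integer.

**Lemma 2.** *Let $M=\lceil4k(k+2)\log_2(2m)\rceil$, and assume $M\le m/2$. Let $\theta$ be $Q$-recurrent, let $I$ be an interval of at least $m$ integers, and suppose $\sum_{j\in I}\|\theta_j\|_{\mathbb T}^2\le E$. Then*
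$$\|\theta_i\|_{\mathbb T}\le16\sqrt{ME/m}\qquad\text{for every }i\in I.$$

*Proof.* Let $h=\lfloor m/2\rfloor$. Reversing the coefficients of $Q$ gives $\pm Q$. After a reflection, we may therefore assume $[i-h+1,i]\subseteq I$. Let $e_j\in[-\frac12,\frac12)$ be congruent to $\theta_j$ modulo $1$.

For a subset $\{n_1<\dots<n_M\}$ of $\{0,\dots,h-1\}$, put
$$\tau_j^2=\sum_{l<j}e_{i-n_j+n_l}^2.$$
For a uniformly random subset, the mean of $\sum_j\tau_j^2$ is at most $(M/h)^2hE$. Fix a subset that meets this bound. At most $M/4$ indices then have $\tau_j^2>4ME/h$.

Let $B_1,\dots,B_M$ be independent uniform bits, and let $Z_j=\sum_{l\le j}B_lD^{n_l}\bmod Q$. Writing $\mathbb H$ for entropy in bits, we have the usual identity for the entropy increments of a random walk:
$$\mathbb H(Z_j)-\mathbb H(Z_{j-1})=1-\mathbb H(B_j\mid Z_j)\ge0.$$
By (5), these increments sum to at most $M/4$. So at most $M/2$ of them exceed $\frac12$. We can thus fix an index $j$ with
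$$\tau_j^2\le4ME/h\qquad\text{and}\qquad\mathbb H(B_j\mid Z_j)\ge\tfrac12.$$

By Fano's inequality, the best guess of $B_j$ from $Z_j$ errs with probability more than $\frac1{10}$. This error probability is half the common mass of the laws of $Z_{j-1}$ and $Z_{j-1}+D^{n_j}$. Hence two uniform vectors $B,B'\in\{0,1\}^{j-1}$ can be coupled so that
$$D^{n_j}\equiv\sum_{l<j}(B'_l-B_l)D^{n_l}\pmod Q\tag{7}$$
with probability more than $\frac15$.

The sums $\sum_lB_le_{i-n_j+n_l}$ and $\sum_lB_l'e_{i-n_j+n_l}$ have the same mean and variance $\tau_j^2/4$. By Chebyshev's inequality, both lie within $2\tau_j$ of that mean with probability at least $\frac78$. Some outcome has this property together with (7). Pairing (7) with the shifted sequence $\theta$ shows that $\theta_i$ is congruent modulo $1$ to the difference of the two sums. Therefore
$$\|\theta_i\|_{\mathbb T}\le4\tau_j\le8\sqrt{ME/h}\le16\sqrt{ME/m}.\qquad∎$$

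### C. The Counting Theorem

Fix states $v,w$. Let $Y(D)=\sum_{j<m}Y_jD^j$ be the level word of a uniformly random path of length $m$ from $v$ to $w$. Define
$$\varphi(e)=\mathbb E\exp\big(i\pi\langle e,Y\rangle\big),\qquad e\in[-\tfrac12,\tfrac12]^m.$$

**Lemma 3.** *There are $m_0$ and $\eta>0$, depending only on $(x,\bar x)$, such that for $m\ge m_0$:*

1. $|\varphi(e)|\le C\exp(-c\|e\|_2^2)$.
2. *If $\|e\|_\infty\le\eta$, then $\varphi(e)\ne0$ and $|\arg\varphi(e)|\le\pi/8$.*
3. $|1-\varphi(e)|\le C\|e\|_2$.

The proof is in the appendix.

**Theorem 3.** *There is a constant $A=A(x,\bar x)$ with the following property. Suppose that*
$$m\ge Ak^6\ln^4(2k)\qquad\text{and}\qquad q_k\mid m,\tag{8}$$
*and let $\rho$ be as in Lemma 1. Then for all states $v,w$, both signs $s$, and every $T\in\mathbb Z[D]$,*
$$\mathbb P\big[Y\equiv(1-sD^m)\rho\bmod Q\big]\ge\frac{(2k)^{-Ck}}{\sqrt{\det\mathbf\Gamma}},\qquad\mathbb P\big[Y\equiv T\bmod Q\big]\le\frac{(2k)^{Ck^2}}{\sqrt{\det\mathbf\Gamma}}.\tag{9}$$

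*Proof.* For $\mathbf t\in[-\frac12,\frac12)^k$, the sequence $\theta_j=\mathbf t^{\mathsf T}\mathbf r_j$ is $Q$-recurrent. Let $e_j=e_j(\mathbf t)\in[-\frac12,\frac12)$ be congruent to $\theta_j$ modulo $1$. Only the indices $0\le j<m$ are used in $\varphi(e)$ and $\|e\|_2$.

*Step 1: Discarding most of the torus.* Let $\mathcal E=\{\mathbf t\in\mathbb R^k:\mathbf t^{\mathsf T}\mathbf\Gamma\mathbf t\le c_0\}$, where $c_0\le\frac1{16}$ is a small constant. The vectors $\mathbf r_0,\dots,\mathbf r_{k-1}$ are the unit vectors, so $\mathcal E$ lies in our cube. On $\mathcal E$ we have $e_j=\theta_j$ for $j<m$, and Lemma 3 gives $|\varphi(e)|\ge\frac12$. Comparing a ball with inscribed and circumscribed cubes,
$$\frac{(4c_0/k)^{k/2}}{\sqrt{\det\mathbf\Gamma}}\le\operatorname{vol}\mathcal E\le\frac1{\sqrt{\det\mathbf\Gamma}}.\tag{10}$$

By (4), $\det\mathbf\Gamma\le(m(2m)^{2k})^k$, so $\operatorname{vol}\mathcal E\ge\exp(-Ck^2\ln m)$. Set $K=C_1k^2\ln m$, and call $\mathbf t$ *good* if $\|e\|_2^2\le K$. For a large constant $C_1$, independent of $A$, all of $\mathcal E$ is good and Lemma 3 gives
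$$|\varphi(e)|\le\tfrac18\operatorname{vol}\mathcal E\qquad\text{whenever }\mathbf t\text{ is not good}.\tag{11}$$

*Step 2: Structure of the good points.* Put $\delta=16\Lambda\sqrt{M(K+q)/m}$. Then
$$\delta^2=O\!\left(\frac{k^6\ln^2(2k)\ln^2m}{m}\right).$$
Choose $A$ so large that (8) implies $\delta\le\min(\eta,\frac1{16})$, $M\le m/2$, and $m\ge m_0$. We claim that every good $\mathbf t$ satisfies
$$|e_j|\le\delta\quad(0\le j<m+q),\qquad\langle e,D^jF\rangle=0\ \text{ and }\ |\langle e,D^j\rho\rangle|\le\delta\quad(0\le j\le m).\tag{12}$$

Let $G$ be the constant $1$ or a truncation of $F$ or $\rho$. Since $\sum_{j<m+2q}e_j^2\le K+q$, Parseval's identity and Lemma 1 give
$$\sum_{j<m+q}\langle e,D^jG\rangle^2\le\Lambda^2(K+q).$$
The sequence $j\mapsto\langle e,D^jG\rangle$ is congruent modulo $1$ to the $Q$-recurrent sequence $j\mapsto\langle\theta,D^jG\rangle$. By Lemma 2,
$$\|\langle e,D^jG\rangle\|_{\mathbb T}\le\delta\qquad(0\le j<m+q).\tag{13}$$
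Taking $G=1$ proves the first assertion in (12).

Now fix $j\le m$, and add the terms of $F$ or $\rho$ one at a time. The real number $\langle e,D^jG\rangle$ starts at $0$ and moves by at most $\delta$ at each step. By (13) it always lies within $\delta$ of an integer. Since $3\delta<1$, that integer remains $0$. Thus $|\langle e,D^j\rho\rangle|\le\delta$ and $|\langle e,D^jF\rangle|\le\delta$. The latter pairing is an integer, because $\langle\theta,D^jF\rangle=0$. Hence it vanishes, and (12) is proved.

*Step 3: The lower bound.* Let $T=(1-sD^m)\rho$. By (6), the polynomial $W=(Y-T-HF)/2$ has integer coefficients. Since $Q\mid F$, we have $Y\equiv T$ if and only if $W\equiv0$ modulo $Q$. Fourier inversion on $\mathbb Z^k$ gives
$$\mathbb P[Y\equiv T]=\int\mathbb E\exp\big(i2\pi\langle e,W\rangle\big)\,d\mathbf t=\int\varphi(e)\exp\big(-i\pi\langle e,T\rangle-i\pi\langle e,HF\rangle\big)\,d\mathbf t.$$

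At a good point, (12) gives $\langle e,HF\rangle=0$ and $|\langle e,T\rangle|\le\frac18$, while Lemma 3 gives $|\arg\varphi(e)|\le\pi/8$. The integrand therefore has argument in $[-\pi/4,\pi/4]$. Its real part is positive at every good point and exceeds $\frac13$ on $\mathcal E$. With (11), this gives
$$\mathbb P[Y\equiv T]\ge\left(\tfrac13-\tfrac18\right)\operatorname{vol}\mathcal E.$$
The first inequality in (9) follows from (10).

*Step 4: The upper bound.* We may assume that some level word $Y'$ is congruent to $T$. Fourier inversion for $(Y-Y')/2$ gives $\mathbb P[Y\equiv T]\le\int|\varphi(e)|\,d\mathbf t$.

Divide the domain into cubes of side $1/(4(2q)^k)$. There are at most $(2k)^{Ck^2}$ of them. Let $\mathbf t,\mathbf t'$ be good points of the same cube, and put
$$g_j=e_j(\mathbf t)-e_j(\mathbf t')-(\mathbf t-\mathbf t')^{\mathsf T}\mathbf r_j\in\mathbb Z.$$
For $j<q$, (4) and (12) give $|g_j|<1$, so $g_j=0$. Moreover, $\langle g,D^jF\rangle=0$ for $0\le j\le m$. Since $F\ne0$ has degree less than $q$, induction gives $g_j=0$ for all $j<m$.

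By Lemma 3, the good points of this cube contribute at most
$$C\int_{\mathbb R^k}\exp\Big(-c\sum_{j<m}\big(e_j(\mathbf t')+\mathbf y^{\mathsf T}\mathbf r_j\big)^2\Big)d\mathbf y\le\frac{C(\pi/c)^{k/2}}{\sqrt{\det\mathbf\Gamma}}.$$
Sum over the cubes, and use (10) and (11) for the remaining points. ∎

## V. High-Order Nulls With NRZI Signaling

### A. The Optimal Redundancy

We can now prove the main result.

**Theorem 4.** *Fix $0\le x<\bar x\le\infty$. Let $Q$ be a product of cyclotomic polynomials of degree $k\ge1$, and let $m$ satisfy (8).*

1. *There is a line-free NRZI code $\mathcal C$ of length $m$ with the null $Q$, all of whose streams are $(x,\bar x)$-constrained, such that*
$$\log_2|\mathcal C|\ge m\log_2\lambda-\tfrac12\log_2\det\mathbf\Gamma-O(k\log 2k).$$
2. *Every NRZ or NRZI code of length $m$ with the null $Q$, with or without lines, whose level words label paths of the FSTD satisfies*
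$$\log_2|\mathcal C|\le m\log_2\lambda-\tfrac12\log_2\det\mathbf\Gamma+O(k^2\log 2k).$$

*The code in Part 1 has rate $\log_2\lambda-O(k^2\log m/m)$. For a null of order $k$ at DC, the least redundancy $m\log_2\lambda-\log_2|\mathcal C|$ of a line-free, $(x,\bar x)$-constrained NRZI code is*
$$\frac{k^2}{2}\log_2m+O(k^2\log 2k).\tag{14}$$

*Proof.* Between any two states there are $\Theta(\lambda^m)$ paths of length $m$. Paths with the same starting state have distinct level words.

Let $v=(+1,0)$. For each sign $s$, take the paths from $v$ to $sv$ whose level word is congruent to $(1-sD^m)\rho$ modulo $Q$. By Theorem 3, their number is at least
$$c\lambda^m(2k)^{-Ck}/\sqrt{\det\mathbf\Gamma},$$
and in particular is positive. Each such level word is $u_{\mathbf c}$ for a unique binary word $\mathbf c$, and $s_{\mathbf c}=s$. Discard words from the larger class until the two classes have equal size, and let $\mathcal C$ be their union.

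A codeword written with polarity $\sigma$ labels a path from $\sigma v$ to $\sigma s_{\mathbf c}v$. These paths concatenate, so every stream satisfies the constraint. Both signs $s$ occur and (2) holds. By Theorem 1, the code is line-free and has the null $Q$. This proves Part 1, and the rate estimate follows from the bound on $\det\mathbf\Gamma$ in Step 1 above.

For Part 2, Theorem 1 places the level words in at most two residue classes modulo $Q$. Apply the upper bound in (9) to each class and each pair of states.

Finally, let $Q=(D-1)^k$. Changing the basis of $\mathbb Z[D]/(Q)$ to the powers of $D-1$ is unimodular, and turns $\mathbf r_j$ into $\big(\binom jl\big)_{l<k}$. The monic orthogonal polynomial of degree $l$ on $\{0,\dots,m-1\}$ has squared norm $(l!)^2\binom{m+l}{2l+1}/\binom{2l}{l}$ [19, Sec. 2.8]. Hence
$$\det\mathbf\Gamma=\prod_{l=0}^{k-1}\binom{m+l}{2l+1}\Big/\binom{2l}{l},\qquad\log_2\det\mathbf\Gamma=k^2\log_2m+O(k^2\log 2k).$$
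This gives (14). ∎

### B. Comparing the Two Signaling Rules

**Corollary 1.** *For fixed $x<\bar x$, the shortest line-free, $(x,\bar x)$-constrained NRZI code with a null of order $k$ at DC has length between $ck^2$ and $Ck^6\ln^4(2k)$. The length of any such code is divisible by a power of two greater than $k$.*

*Proof.* The upper bound follows from Theorem 4. Conversely, a line-free NRZI code has level words $u$ and $u'$ with $s=+1$ and $s=-1$. The two corresponding functions in (1) vanish to order $k$ at $1$. Eliminating $R$ shows that $(D-1)^k$ divides
$$G=\frac{u-u'}2+D^m\,\frac{u+u'}2.$$
This polynomial is nonzero, has degree less than $2m$, and has coefficients in $\{0,\pm1\}$. Borwein, Erdélyi, and Kós proved that a nonzero polynomial of degree $n$ with such coefficients vanishes to order $O(\sqrt n)$ at $1$ [18]. So $m\ge ck^2$.

Modulo $2$, we have $G\equiv J_m+(1+D^m)(u+u')/2$. If $2^a$ exactly divides $m$, this reduction vanishes to order exactly $2^a-1$ at $1$. Hence $2^a>k$. ∎

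By (3), the corresponding NRZ length is superpolynomial. A large gap remains when we measure attenuation over a band and require no exact null.

**Corollary 2.** *Fix $x<\bar x$, and let $m$ be a sufficiently large power of two.*

1. *Some line-free, $(x,\bar x)$-constrained NRZI code of length $m$ and rate $\log_2\lambda-O(m^{-2/3})$ has PSD at most $\exp(-m^{1/6}/4)$ throughout $|f|\le1/m$.*
2. *Every line-free NRZ code of length $m$ and period $N\le2m$ has average PSD at least $\exp(-C\ln^3m)$ on this band.*

*Proof.* For Part 1, apply Theorem 4 with $Q=(D-1)^k$ and $k=\lfloor m^{1/6}/\ln m\rfloor$. The code constructed there has $\mu=0$. Thus each $V_{\mathbf c}$ is a multiple of $(D-1)^k$ of degree less than $2m$, with $\|V_{\mathbf c}\|_1\le3m$. By Taylor's theorem in $f$, we have $|V_{\mathbf c}|\le3m(4\pi)^k/k!$ on the band. Since $\ln k!=(\frac16-o(1))m^{1/6}$, the claim follows from (1).

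For Part 2, $\bar u=0$, so it suffices to bound the energy of each level word $u$ in the band. Theorem 2, applied to the code with level words $\pm u$, shows that $u$ vanishes at $1$ to some order $j\le\ln^2m$. The $j$th Taylor coefficient of $g(y)=u(e^{iy/m})$ at $0$ then has modulus at least $m^{-j}$.

Let $L=\lceil\ln^3m\rceil$. All derivatives of $g$ are bounded by $m$, so its Taylor polynomial of degree $L$ is within $m/L!$ of $g$ on $[-1,1]$. Expansion in Legendre polynomials shows that each coefficient of a polynomial of degree $L$ is at most $C^L$ times its $L^2[-1,1]$ norm. Therefore
$$\|g\|_{L^2[-1,1]}\ge C^{-L}m^{-j}-2m/L!\ge\exp(-C'\ln^3m).$$
The interval $|y|\le1$ corresponds to a fixed fraction of the band, which proves the claim. ∎

## VI. Conclusion

NRZ and NRZI signaling describe the same infinite constrained sequences, but they lead to very different block codes. Without spectral lines, a null of order $k$ at DC needs superpolynomial length under NRZ signaling. Under NRZI signaling, polynomial length suffices for every RLL constraint with at least two run lengths. For the lengths in (8), removing the lines costs at most $O(k^2\log 2k)$ bits per codeword.

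Two questions remain open. We have not determined the exponent of the shortest length, which Corollary 1 places between $2$ and $6$. Also, our codes are obtained by counting, with an unspecified constant $A$, and we do not give an encoder whose complexity is polynomial in both $m$ and $k$.

## Appendix: Transfer-Matrix Estimates

*Proof of Lemma 3.* Let $\mathbf P$ be the transition matrix of the maxentropic Markov chain on the FSTD. Under $\mathbf P$, paths with the same length and endpoints are equally likely. Let $\mathbf p$ be the stationary row vector, $\mathbf 1$ the all-one column vector, and $\mathbf L$ the diagonal matrix of levels. Then
$$\varphi(e)=\frac{\mathbf Z(e)_{vw}}{(\mathbf P^m)_{vw}},\qquad\mathbf Z(e)=\prod_{j=0}^{m-1}\mathbf P\exp(i\pi e_j\mathbf L).$$
By primitivity, $\mathbf P^l=\mathbf{1p}+O(\beta^l)$ for some $\beta<1$. In particular, the denominator is bounded below for large $m$. We measure matrices by their largest absolute row sum, so each factor of $\mathbf Z$ has norm $1$.

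*Part 1.* From the state $(-1,x)$, the words $+^{x+1}-^{x+2}+$ and $+^{x+2}-^{x+1}+$ lead to the same state and differ in one position. By primitivity, there is a length $b$ such that any two states are joined by two paths of length $b$ whose words differ only in one fixed position.

Consider $b$ consecutive factors in which that position has index $j$. The two paths partly cancel, so the product has norm at most
$$1-c(1-|\cos\pi e_j|)\le\exp(-c'e_j^2).$$
Such a block fits in the word for all but at most $2b$ indices $j$. The blocks with $j$ in one residue class modulo $b$ are disjoint. Choosing the class with the largest sum of $e_j^2$ proves Part 1.

*Part 2.* Fix $\varepsilon\le\frac1{16}$, small compared with every entry of $\mathbf p$. Choose $b'$ large and then $\eta$ small. If $\|e\|_\infty\le\eta$, every product of between $b'$ and $2b'$ consecutive factors then has the form $\mathbf{1p}+\mathbf E$ with $\|\mathbf E\|\le2\varepsilon$. Split $\mathbf Z$ into such products.

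Suppose a column vector $\mathbf a$ has $\mathbf{pa}=1$ and $\|\mathbf a\|_\infty\le2$. Then
$$(\mathbf{1p}+\mathbf E)\mathbf a=\kappa\mathbf a',\qquad|\kappa-1|\le4\varepsilon,\qquad\mathbf{pa}'=1,\qquad\|\mathbf a'-\mathbf 1\|_\infty\le16\varepsilon.$$
By induction, $\mathbf{Z1}=\gamma\mathbf a$ with $\gamma=\mathbf{pZ1}\ne0$ and $\|\mathbf a-\mathbf 1\|_\infty\le16\varepsilon$.

The same argument applies to row vectors with coordinate sum $1$, using the $\ell^1$ norm. It shows that row $v$ of $\mathbf Z$ equals $(\mathbf{Z1})_v\,\mathbf b$ with $\|\mathbf b-\mathbf p\|_1\le16\varepsilon$. Thus $\mathbf Z_{vw}=\gamma a_vb_w$, and $|\arg(a_vb_w)|\le\pi/8$.

The sign change of states preserves $\mathbf P$, $\mathbf p$, and $\mathbf 1$, and it negates $\mathbf L$. Hence $\gamma$ is real. It is continuous and nonzero on the cube $\|e\|_\infty\le\eta$, and equals $1$ at the origin. So $\gamma>0$, which proves Part 2.

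*Part 3.* Symmetry gives $\mathbf{pL1}=0$. For $j\le l$, it follows that
$$\mathbb E[Y_jY_l]=\frac{(\mathbf P^{j+1}\mathbf L\mathbf P^{l-j}\mathbf L\mathbf P^{m-1-l})_{vw}}{(\mathbf P^m)_{vw}}=O\big(\beta^{l-j}+\beta^{j+m-l}\big).$$
The matrix of these moments has bounded absolute row sums, so $\mathbb E\langle e,Y\rangle^2\le C\|e\|_2^2$. Finally, $|1-\varphi(e)|\le\pi\,\mathbb E|\langle e,Y\rangle|\le C\|e\|_2$. ∎
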